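# THE PRICE OF SKETCHED CURVATURE: MINIMAX EXCESS RISK FOR INFLUENCE-BASED DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature-aware influence sampling has excess validation risk $o(B^{-1})$ at budget $B$ when its scores are exact. Its implementation uses a $k$-dimensional sketch, for which the guarantee was left open. We determine how much of the guarantee survives a sketch drawn independently of the data. We assume bounded gradients and validation curvature, an accurate second-order risk surrogate, a fixed condition number $\kappa$, a fixed relative probability floor, a vanishing sampling fraction, and a growing effective dimension $D$.

Some sampling rule retains the $o(B^{-1})$ guarantee if and only if $k\ge D^{1-o(1)}$. For $k=D^{1-\varepsilon}$ with $1/\varepsilon$ not an integer, a low-rank validation Hessian and a small floor, the minimax excess risk lies asymptotically between $\delta/(8B)$ and $\delta/(8(1-\delta)B)$, where

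$$\delta=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{h-1},\qquad h=\lfloor 1/\varepsilon\rfloor .$$

If the validation Hessian may also have dimension $D$ and $\varepsilon<1/2$, then $h$ drops to $\lfloor 1/(2\varepsilon)\rfloor$, with a further factor of two between the bounds. We also determine the minimax risk of arbitrary linear sketches up to absolute constants.

## 1 INTRODUCTION

Influence-based data selection samples training examples according to their effect on a target loss (Wang et al., 2018; Ting & Brochu, 2018). Anonymous (2027) proposes Curvature-Aware Influence Sampling (CAIS), which scores an example with gradient $s$ by $s^\top H^{-1}VH^{-1}s$. Here $H$ and $V$ are the training and validation Hessians. Under stability conditions and a vanishing validation gradient, CAIS is within $o(B^{-1})$ of the best Poisson design.

Neither Hessian can be stored for a large model, so CAIS projects all gradients to $k$ dimensions and inverts the projected curvature. Its authors list a guarantee for these sketched scores as future work. For influence scores, this sketch-and-invert estimator needs $k$ of the order of the effective dimension (Hu et al., 2026). That lower bound concerns one estimator. It leaves open whether a different use of the same sketch, or a different sketch, can select data better.

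**Contributions** We determine the minimax excess validation risk over all rules that use a data-independent linear sketch, up to absolute constants, in the setting of Section 2 (Theorem 1). The sketch size fixes an integer depth $h$, and the risk is governed by the error of approximating $1/x$ by polynomials of degree below $h$. For low-rank validation curvature and a small floor, our bounds have the same leading constant $1/8$ as $h$ grows. High-dimensional validation curvature halves the depth. An explicit rule without matrix inversion attains the upper bounds and recovers $o(B^{-1})$ with $k=o(D)$ (Corollary 1). In contrast, sketch-and-invert with $k=o(D)$ can be worse than uniform sampling (Proposition 1).

## 2 PRELIMINARIES

A *problem* consists of $n$ training losses and a validation loss $F_{\rm val}$ on $\mathbb R^d$, with $d$ arbitrary. At the full-data fit $\hat\theta$, let $s_i$ be the gradient of the $i$th loss. Let $H=I+G$ be the training Hessian, with the damping scaled to one, and let $V$ be the validation Hessian. For a fixed $\kappa>1$ and an integer $D$, we assume

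$$I\preceq H\preceq\kappa I,\quad \operatorname{tr}(GH^{-1})\le D,\quad 0\preceq V\preceq I,\quad \|V\|_F^2\le D_{\rm val},\quad \|s_i\|\le1. \tag{1}$$

The trace is the usual effective dimension. The two Hessians need not commute. We study two classes of validation tasks:

- **Narrow tasks:** $D_{\rm val}\to\infty$ and $D_{\rm val}=D^{o(1)}$. This covers every $V$ of rank at most $D_{\rm val}$.
- **Broad tasks:** $D_{\rm val}=D$.

All limits are taken with $D\to\infty$, $B\to\infty$ and $B/n\to0$, at arbitrary relative rates.

### 2.1 POISSON DESIGNS

Fix a relative floor $0<c\le1/2$. A feasible design is a vector $\pi\in[cB/n,1]^n$ with $\sum_i\pi_i\le B$. Example $i$ is kept independently with probability $\pi_i$ and given weight $1/(n\pi_i)$. The expected validation loss after exact retraining is $\mathcal R(\pi)$; an empty sample returns $\hat\theta$.

Write $p_i=n\pi_i/B$, and let a bar denote an average over $i$. The scores and surrogate risk of Anonymous (2027) are

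$$a_i=s_i^\top H^{-1}VH^{-1}s_i\in[0,1],\qquad \widetilde{\mathcal R}(\pi)=F_{\rm val}(\hat\theta)-\frac{\bar a}{2n}+\frac{J(p)}{2B},\qquad J(p)=\overline{a/p}. \tag{2}$$

CAIS minimizes $J$ over feasible designs.

Fix a sequence $\omega_B\to0$ with $\omega_B\sqrt B\to\infty$. A problem is *regular* if $|\mathcal R(\pi)-\widetilde{\mathcal R}(\pi)|\le\omega_B/B$ for every feasible $\pi$. Corollary A.1 of Anonymous (2027) bounds this difference by $O(\|\nabla F_{\rm val}(\hat\theta)\|/B+B^{-3/2})$. It therefore gives regularity, for a suitable $\omega_B$, when its stability assumption holds uniformly and the validation gradient vanishes.

### 2.2 SKETCHED SAMPLING RULES

A rule knows $n,d,B,c,\kappa,D,D_{\rm val}$. It draws its sketch independently of the data and may then perform any measurable computation to output a feasible design $\hat\pi$.

- A **gradient-sketch rule** draws $S\in\mathbb R^{k\times d}$ from any distribution. It observes every $Ss_i$, together with $SHS^\top$ and $SVS^\top$. This is the input to CAIS when its curvature estimates are exact.
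- A **linear-sketch rule** observes every $s_i$ exactly, together with $k^2$ linear functionals of each Hessian. For narrow tasks it is also given $V$ exactly.

The second class contains the first. It also contains diagonal, block-diagonal and Nyström summaries with $k^2$ entries. For each class of rules and tasks, define the normalized minimax excess risk

$$\mathcal X=\inf_{\text{rules}}\ \sup_{\text{problems}}\ B\,\mathbb E\Big[\mathcal R(\hat\pi)-\inf_\pi\mathcal R(\pi)\Big]. \tag{3}$$

The supremum runs over regular problems satisfying Eq. 1. The guarantee for exact scores corresponds to $\mathcal X\to0$.

## 3 METHOD

We replace the inverse Hessian by a polynomial, estimate the resulting scores without bias, and clip their square roots at the approximation error.

### 3.1 A POLYNOMIAL SAMPLING RULE

For $h\ge1$, let $q$ be the best uniform approximation to $1/x$ on $[1,\kappa]$ of degree below $h$. By a theorem of Chebyshev (see Achieser, 1956), its error is

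$$\delta_h=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{h-1}<\frac12, \tag{4}$$

and this error is attained with alternating signs at $h+1$ points. Write $q(1+z)=\sum_{j=1}^h\gamma_jz^{j-1}$.

Draw independent CountSketch matrices $S_j\in\mathbb R^{k_j\times d}$ for $j\le h$ (Charikar et al., 2002). Each column has a single random sign in a uniformly random row. With $\Pi_j=S_j^\top S_j$, set

$$\hat u_i=\sum_{j=1}^h\gamma_j\,\Pi_jG\Pi_{j-1}\cdots G\Pi_1s_i .$$

Define $\hat u_i'$ in the same way from independent copies $S_j'$, and put

$$\check a_i=\hat u_i^\top V\hat u_i',\qquad b_i=\min\Big\{1-\delta_h,\ \max\big\{\delta_h,\sqrt{(\check a_i)_+}\big\}\Big\}. \tag{5}$$

The rule outputs the feasible design minimizing $\overline{b^2/p}$. This is the CAIS formula with scores $b_i^2$.

The vectors $\hat u_i$ need not be formed. Equation 5 uses only $S_1s_i$, the blocks $S_{j+1}GS_j^\top$, their primed copies, and the blocks $S_jVS_{j'}'^\top$. Stacking the $2h$ sketches therefore gives a gradient-sketch rule.

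### 3.2 MINIMAX EXCESS RISK BOUNDS

**Theorem 1 (The price of sketched curvature).** *Fix $\kappa>1$, $0<c\le1/2$ and $\varepsilon\in(0,1)$ with $1/\varepsilon$ not an integer. For broad tasks assume $\varepsilon<1/2$. Let $k=\lceil D^{1-\varepsilon}\rceil$ and $\delta=\delta_h$, with $h$ given by the following table.*

| | Gradient sketch | Linear sketch |
|---|---|---|
| Narrow tasks | $\lfloor1/\varepsilon\rfloor$ | $2\lfloor1/(2\varepsilon)\rfloor+1$ |
| Broad tasks | $\lfloor1/(2\varepsilon)\rfloor$ | $\lfloor1/(2\varepsilon)\rfloor$ |

*In the setting of Section 2,*

$$\tfrac1{60}\min\{\delta,\delta^2/c\}\le\liminf\mathcal X\le\limsup\mathcal X\le\tfrac98\min\{\delta,\delta^2/c\}. \tag{6}$$

*If $c\le\delta^2/12$, then for narrow tasks*

$$\frac\delta8\le\liminf\mathcal X\le\limsup\mathcal X\le\frac{\delta}{8(1-\delta)}, \tag{7}$$

*and for broad tasks Eq. 7 holds with lower bound $\delta/16$.*

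Appendix A.2 shows that the rule of Section 3.1 attains the upper bounds. Appendices A.3 and A.4 prove the lower bounds. These use quadratic losses with zero validation gradient, on which exact CAIS has excess risk $O(B^{-3/2})$.

The two columns of the table differ by at most one. Thus no data-independent linear summary of the same size gains more than one level over gradient sketching.

Uniform sampling has normalized excess risk at most $1/8+o(1)$, because $\sqrt{a_i}$ has variance at most $1/4$. For fixed $\varepsilon$ and large $\kappa$, the lower bound in Eq. 7 approaches $1/16$. In that regime the best rule improves on the worst case of uniform sampling by at most a factor of about two.

**Corollary 1 (When the guarantee survives).** *In the setting of Section 2, for each class of rules and tasks, $\mathcal X\to0$ if and only if $\liminf\log k/\log D\ge1$.*

For example, $k=\lceil De^{-\sqrt{\log D}}\rceil$ suffices, while $k=\lceil D^{0.99}\rceil$ does not.

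### 3.3 CONNECTION TO SKETCH-AND-INVERT SCORES

Equation 22 of Anonymous (2027), with exact curvature and damping $\zeta$, uses the scores

$$\hat a_i=s_i^\top M V M s_i,\qquad M=S^\top(\hat H+\zeta I)^{-1}S, \tag{8}$$

where $\hat H$ is $SHS^\top$ or $SGS^\top$. These scores do not attain the sublinear sketch sizes in Corollary 1.

**Proposition 1 (Sketch-and-invert can lose to uniform sampling).** *Let $d=D$, $4\mid n$, $k\to\infty$ and $k=o(D)$. Let $S$ be independent of the data, and suppose the condition number of $SS^\top$ tends to one in probability. There are regular problems satisfying Eq. 1, with $V$ of rank one, on which the design $\hat\pi$ minimizing $\overline{\hat a/p}$ satisfies*

$$\frac{\mathcal R(\hat\pi)-F_{\rm val}(\hat\theta)}{\mathcal R(\pi^{\rm unif})-F_{\rm val}(\hat\theta)}=\frac1c+o(1)$$

*with probability tending to one, simultaneously for all $\zeta\ge0$.*

The condition on $S$ holds for Gaussian sketches. It holds for CountSketch when $k\log k=o(D)$, since $SS^\top$ is then a diagonal matrix of nearly equal bucket counts.

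## 4 THE HARD PROBLEMS

We plant finitely many random directions in the Hessians and add Gaussian matrix noise of small operator norm. The noise barely changes the scores. It does, however, hide the planted directions from the sketch, except through short products of the Hessians evaluated between vectors that the rule already knows (Proposition 4).

For a narrow task, the rule knows the validation directions $v$. It can estimate $v^\top H^js$ for $j<h$. We construct two types of examples that agree on all these moments, and on those of $s$ and $v$ separately, but have $\sqrt a=0$ and $\sqrt a=2\delta_h$.

For a broad task, the validation directions are hidden as well. A product such as $s^\top H^jVH^js$ must lead from $s$ to a validation direction and back. This doubles its length and halves the attainable degree.

## 5 RELATED WORK

**Optimal subsampling** Wang et al. (2018), Ting & Brochu (2018) and Kolossov et al. (2024) derive asymptotically optimal probabilities from influence functions. Anonymous (2027) bounds the excess retraining risk and, in Proposition 12, the effect of relative score errors. That paper assumes relative accuracy and does not derive it from a sketch. Our Proposition 3 treats additive errors in $\sqrt{a_i}$ and allows zero scores.

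**Sketched influence functions** Random projection is standard in data attribution (Park et al., 2023). Hu et al. (2026) show that order $D/\eta^2$ rows let sketch-and-invert preserve regularized influence to accuracy $\eta$, uniformly over gradients in the range of the curvature. They prove a matching lower bound for that estimator with Gaussian sketches. Our bounds cover every rule, and sublinear sizes become possible because a sampling design does not need uniform accuracy. The mechanism behind Proposition 1, that sketching acts as extra damping, is known (LeJeune et al., 2024; see also arXiv:2612.47336).

**Moment methods** Products of sketches were used to estimate Schatten norms by Li et al. (2014) and Braverman et al. (2018). Kong & Valiant (2018) combine unbiased moment estimates with a polynomial approximation of the inverse to estimate explained variance from sublinear samples, and they prove lower bounds. Our estimator adapts these ideas. Yang (2026) proves lower bounds for linear sketches of Schatten norms using Gaussian smoothing, a moment-preserving path and repeated integration by parts. Proposition 4 uses the same three ingredients for finite-rank perturbations of two noncommuting matrices, with some planted vectors revealed exactly.

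## 6 CONCLUSION

With a data-independent linear sketch, the $o(B^{-1})$ guarantee of CAIS requires $k\ge D^{1-o(1)}$, and a clipped polynomial rule attains it at that size. Below that size, the loss is determined by the sketch exponent and the dimension of the validation task.

Several questions remain. We do not close the constant gaps in Theorem 1 or treat integer values of $1/\varepsilon$. The lower bounds use per-example Hessians of high rank and do not cover data-dependent or multi-pass sketches. The upper bounds do not model Gauss–Newton approximation error. The results are asymptotic, and we report no experiments.

## REFERENCES

N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

Anonymous. Rethinking influence-based data selection: A curvature-aware sampling framework for visual instruction tuning. Submission to ICLR, 2027.

V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, and L. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. In *ICML*, 2018.

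M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

P. Hu, Y. Hu, J. W. Ma, and H. Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449, 2026.

G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. In *ICLR*, 2024.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

S. M. Park, K. Georgiev, A. Ilyas, G. Leclerc, and A. Madry. TRAK: Attributing model behavior at scale. In *ICML*, 2023.

*Sketched influence is damped influence plus sketch noise: What averaging projections can and cannot fix.* arXiv:2612.47336.

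D. Ting and E. Brochu. Optimal subsampling with influence functions. In *NeurIPS*, 2018.

H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113(522):829–844, 2018.

L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

## A SUPPORTING RESULTS AND PROOFS

- Appendix A.1 reduces the risk to $J$ and shows that quadratic problems are regular.
- Appendix A.2 proves the upper bounds.
- Appendix A.3 bounds the information in a linear sketch.
- Appendix A.4 constructs the hard problems and proves the lower bounds.
- Appendix A.5 proves Corollary 1 and Proposition 1.

### A.1 REDUCTION TO THE SURROGATE

By Eq. 2, every regular problem and every feasible design satisfy

$$\Big|B\big[\mathcal R(\pi)-\inf\mathcal R\big]-\tfrac12\big[J(p)-\min J\big]\Big|\le2\omega_B. \tag{A.1}$$

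Given $H,V,s_i$ satisfying Eq. 1 with $\sum_is_i=0$, the associated *quadratic problem* has losses $\frac12\theta^\top H\theta+s_i^\top\theta$ and $F_{\rm val}(\theta)=\frac12\theta^\top V\theta$. Here $\hat\theta=0$.

**Lemma A.1 (Quadratic problems are regular).** *For quadratic problems, $|\mathcal R(\pi)-\widetilde{\mathcal R}(\pi)|=O(B^{-3/2})$, with a constant depending only on $c$.*

*Proof.* Let $W_i$ be the inclusion indicators, $t=\overline{W/\pi}$ and $g=\overline{Ws/\pi}$. Put $K=H^{-1}VH^{-1}\preceq I$. Retraining returns $-H^{-1}g/t$, so

$$2\mathcal R=\mathbb E[g^\top Kg/t^2],\qquad 2\widetilde{\mathcal R}=\mathbb E[g^\top Kg],$$

where the ratio is zero on the empty sample.

Both $g$ and $t-1$ are sums of independent centered terms of norm at most $\beta=1/(cB)$ and total variance at most $\beta$. Expanding the fourth power bounds their fourth moments by $\beta^3+3\beta^2=O(B^{-2})$.

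On $\{|t-1|\le1/2\}$, the two integrands differ by at most $6|t-1|\|g\|^2$, which has expectation $O(B^{-3/2})$. The complementary event has probability $O(B^{-2})$. On it the integrands differ by at most $1+\|g\|^2$, because $\|g\|\le t$. Cauchy–Schwarz bounds its contribution by $O(B^{-2})$. □

### A.2 UPPER BOUNDS

**Proposition 2 (Accuracy of the polynomial scores).** *Suppose $k_j\le D$ for all $j$, and put $\xi=D^{h-1}/(k_1\cdots k_h)$. Then*

$$\mathbb E\check a_i=\|V^{1/2}q(H)s_i\|^2,\qquad \operatorname{Var}(\check a_i)\le C(\xi+\xi^2D_{\rm val}),$$

*where $C$ depends only on $h$ and $\kappa$.*

*Proof.* Write $\Pi_j=I+F_j$. The $F_j$ are independent and centered, so $\mathbb E\hat u_i=u_i:=q(H)s_i$. For fixed vectors $v,w$, the definition of CountSketch gives

$$\mathbb E(v^\top F_jw)^2=\frac1{k_j}\sum_{r<r'}(v_rw_{r'}+v_{r'}w_r)^2\le\frac2{k_j}\|v\|^2\|w\|^2 .$$

Summing over the rows of a matrix $A$ gives

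$$\mathbb E\|AF_jw\|^2\le\frac2{k_j}\|A\|_F^2\|w\|^2. \tag{A.2}$$

Equation 1 implies $\|G^r\|_F^2\le\kappa^{2r}D$ for $r\ge1$.

For a unit vector $v$, expand $v^\top(\hat u_i-u_i)$ in the $F_j$. There are at most $h2^h$ terms. Each contains the $F_j$ for a nonempty index set $\mathcal I$, and consecutive factors $F_j$ are separated by positive powers of $G$. Applying Eq. A.2 once for each factor bounds the second moment of the term by

$$C\,D^{|\mathcal I|-1}\Big/\prod_{j\in\mathcal I}k_j\le C\xi .$$

Hence $\Sigma:=\operatorname{Cov}(\hat u_i)\preceq C\xi I$. Since $\hat u_i'$ is an independent copy of $\hat u_i$,

$$\mathbb E\check a_i=u_i^\top Vu_i,\qquad \operatorname{Var}(\check a_i)=2(Vu_i)^\top\Sigma(Vu_i)+\operatorname{tr}(V\Sigma V\Sigma).$$

Finally, $\|Vu_i\|\le2$ and $\operatorname{tr}(V\Sigma V\Sigma)\le\|\Sigma\|^2\|V\|_F^2$. □

**Proposition 3 (Designs from clipped scores).** *Let $0<\delta<1/2$, $x_i=\sqrt{a_i}\in[0,1]$ and $b_i\in[\delta,1-\delta]$. Let $\hat p$ minimize $\overline{b^2/p}$ over feasible designs, and define*

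$$\Phi_1(b)=\frac1{4c}\,\overline{(x^2-b^2)^2/b^2},\qquad \Phi_2(b)=\bar b\cdot\overline{x^2/b}-\bar x^2 .$$

*(a) We have $J(\hat p)-\min J\le\Phi_1(b)$. If $\max\{c,B/n\}\le\delta$, then also $J(\hat p)-\min J\le\Phi_2(b)$.*

*(b) If $|b_i-x_i|\le\delta$ for all $i$, then $\Phi_1(b)\le9\delta^2/(4c)$ and $\Phi_2(b)\le\delta/(4(1-\delta))$.*

*Proof.* (a) Let $p$ be feasible. First-order optimality on the convex feasible set gives $\overline{b^2(p-\hat p)/\hat p^2}\le0$. In each coordinate, maximizing a quadratic in $1/\hat p$ gives

$$\frac{x^2}{\hat p}-\frac{x^2}p-\frac{b^2(p-\hat p)}{\hat p^2}=\frac{x^2+b^2}{\hat p}-\frac{b^2p}{\hat p^2}-\frac{x^2}p\le\frac{(x^2-b^2)^2}{4b^2p}.$$

Averaging and using $p\ge c$ proves the first claim.

If $\max\{c,B/n\}\le\delta$, the vector $b/\bar b$ is feasible, so it equals $\hat p$. Cauchy–Schwarz gives $\min J\ge\bar x^2$, which proves the second claim.

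(b) The bound on $\Phi_1$ follows from $x+b\le3b$. For $\Phi_2$, put $t=\sqrt{1-\delta}$. In each coordinate,

$$\frac b{2t}+\frac{tx^2}{2b}-tx=\frac1{2t}\Big[\delta b+\frac{(1-\delta)(x-b)^2}b\Big]\le\frac\delta{2t}\Big[b+\frac{\delta(1-\delta)}b\Big]\le\frac\delta{2t}.$$

The last step uses $(b-\delta)(b-1+\delta)\le0$. Averaging and applying the arithmetic–geometric mean inequality gives

$$\Phi_2(b)\le\Big(t\bar x+\frac\delta{2t}\Big)^2-\bar x^2=\delta\bar x(1-\bar x)+\frac{\delta^2}{4(1-\delta)}\le\frac\delta{4(1-\delta)} .$$

□

**Proof of the upper bounds in Theorem 1.** We first choose the sketch sizes so that $\xi+\xi^2D_{\rm val}\to0$.

For gradient sketches, take $k_j=\lfloor k/(2h)\rfloor$, so that $\xi=O(D^{h\varepsilon-1})$. For narrow tasks, $h\varepsilon<1$ and $D_{\rm val}=D^{o(1)}$ suffice. For broad tasks, $2h\varepsilon<1$ gives $\xi^2D\to0$. This also covers linear sketches for broad tasks.

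For linear sketches and narrow tasks, write $h=2\ell+1$. Take $k_j=D$ for odd $j$ and $k_j=\lfloor k^2/(2hD)\rfloor$ for even $j$. The required blocks of $G$ have at most $k^2$ entries in total, and the rule is given $V$ and the gradients. Here $\xi=O(D^{2\ell\varepsilon-1})$ with $2\ell\varepsilon<1$.

Let $b_i^\circ$ be $\|V^{1/2}q(H)s_i\|$ clipped to $[\delta,1-\delta]$. Before clipping, this number is within $\delta$ of $x_i$, because $\|q(H)-H^{-1}\|\le\delta$. Clipping preserves this property because $x_i\in[0,1]$. Proposition 2 gives

$$\mathbb E|b_i-b_i^\circ|\le\operatorname{Var}(\check a_i)^{1/4}\to0,$$

uniformly over $i$ and over problems.

On $[\delta,1-\delta]^n$, both $\Phi_1$ and $\Phi_2$ are Lipschitz for the distance $\overline{|b-b'|}$, with constants depending only on $\delta$ and $c$. Thus $\mathbb E\Phi_r(b)\le\Phi_r(b^\circ)+o(1)$ for $r=1,2$. By Proposition 3 and Eq. A.1, $\limsup\mathcal X\le9\delta^2/(8c)$ for every $c$. When $c\le\delta$, also $\limsup\mathcal X\le\delta/(8(1-\delta))\le\delta/4$. □

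### A.3 WHAT A LINEAR SKETCH REVEALS

Let $A_1,\dots,A_N$ be symmetric $D\times D$ matrices, orthonormal for the Frobenius inner product. Define

$$P_m=\sum_{t_1,\dots,t_m}\|A_{t_1}\cdots A_{t_m}\|_F^2 .$$

**Lemma A.2 (Products of measurements).** *We have $P_{m+1}\le DP_m$ and $P_{2\ell+1}\le N^{\ell+1}$. If all $A_t$ are supported on a common subspace of dimension at most $k$, then $P_m\le k^{m+1}$.*

*Proof.* As $E$ ranges over any orthonormal basis of all $D\times D$ matrices,

$$\sum_E\|XEY\|_F^2=\|X\|_F^2\|Y\|_F^2 .$$

Extending a sum over the $A_t$ to such a basis only adds nonnegative terms. Extending the last index proves the first claim. Extending every even-numbered index proves the second. For the third, apply the first claim within the subspace and use $P_1=N\le k^2$. □

A *word* in two matrices is a finite product of them. The empty word is $I$.

**Proposition 4 (Indistinguishability from matching short words).** *Let $m\ge1$, let $\Theta_1,\Theta_2$ be symmetric $L\times L$ matrices, and let $Q_0,Q_1\in\mathbb R^{L\times2}$. Suppose that every word $\Omega$ in $\Theta_1,\Theta_2$ of length below $m$ satisfies*

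$$Q_0^\top\Omega Q_0=Q_1^\top\Omega Q_1,\qquad Q_0^\top\Omega Q_1=0. \tag{A.3}$$

*Let $Z\in\mathbb R^{D\times L}$ and $g\in\mathbb R^{N\times2}$ have independent standard Gaussian entries, and put*

$$y_{t\nu}=g_{t\nu}+\frac1{2\sqrt D}\operatorname{tr}(A_tZ\Theta_\nu Z^\top),\qquad \nu=1,2 .$$

*The total variation distance between the laws of $(ZQ_0,y)$ and $(ZQ_1,y)$ is at most $C\sqrt{P_m/D^m}$, where $C$ depends only on $m$, $\|\Theta_1\|$ and $\|\Theta_2\|$.*

*Proof.* **Interpolation.** The matrices $Q_0,Q_1$ have the same Gram matrix $\Gamma$. Choose $R$ with $R^\top\Gamma R=I_{\operatorname{rank}\Gamma}$. Since $Q_\tau=Q_\tau RR^\top\Gamma$, we may replace $Q_\tau$ by $Q_\tau R$ and assume that its columns are orthonormal.

For $\phi\in[0,\pi/2]$, let $Q=Q_0\cos\phi+Q_1\sin\phi$, with derivative $\dot Q$. By Eq. A.3, both have orthonormal columns, and

$$Q^\top\Omega\dot Q=0\quad\text{for every word of length below }m. \tag{A.4}$$

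Let $f$ be smooth and compactly supported, with $|f|\le1$. The derivative of $\mathbb Ef(ZQ,y)$ in $\phi$ is a sum of at most two terms of the form

$$\Delta=\mathbb E[(\nabla_xf)^\top Zz].$$

Here $x=Zw$, and $w,z$ are corresponding columns of $Q,\dot Q$. It suffices to prove $|\Delta|\le C\sqrt{P_m/D^m}$, since we can then integrate over $\phi$ and take the supremum over $f$.

**Integration by parts in $Z$.** For an index $\iota=(t,\nu)$, write $A_\iota=A_t$, $\Theta_\iota=\Theta_\nu$ and $\partial_\iota=\partial/\partial y_{t\nu}$. For $u\in\mathbb R^L$, let $\mathcal D_u$ be the vector of operators $(\mathcal D_u)_r=\sum_ju_j\,\partial/\partial Z_{rj}$. Gaussian integration by parts gives $\mathbb E[\varphi Zu]=\mathbb E\mathcal D_u\varphi$. If $\varphi$ is a function of the columns $x_j=Zw_j$ of $ZQ$ and of $y$, the chain rule gives

$$\mathcal D_u\varphi=\sum_j(u^\top w_j)\nabla_{x_j}\varphi+D^{-1/2}\sum_\iota(\partial_\iota\varphi)A_\iota Z\Theta_\iota u. \tag{A.5}$$

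Consequently, whenever $Q^\top u=0$, a vector-valued function $F$ of $(ZQ,y)$ satisfies

$$\mathbb E[F^\top Zu]=D^{-1/2}\sum_\iota\mathbb E[(A_\iota\partial_\iota F)^\top Z\Theta_\iota u].$$

Start with $F=\nabla_xf$ and $u=z$. Equation A.4 allows $m$ successive applications of this identity, which give

$$\Delta=D^{-m/2}\sum_{\mathbf i}\mathbb E[(\nabla_x\partial_{\mathbf i}f)^\top A_{\mathbf i}Zz_{\mathbf i}].$$

Here $\mathbf i=(\iota_1,\dots,\iota_m)$, $\partial_{\mathbf i}=\partial_{\iota_1}\cdots\partial_{\iota_m}$, $A_{\mathbf i}=A_{\iota_1}\cdots A_{\iota_m}$ and $z_{\mathbf i}=\Theta_{\iota_m}\cdots\Theta_{\iota_1}z$.

Next use Eq. A.5 with $u=w$ and $\varphi=\partial_{\mathbf i}f$ to express $\nabla_x\varphi$ through $\mathcal D_w\varphi$. Integrating $\mathcal D_w$ by parts gives

$$\Delta=D^{-m/2}\sum_{\mathbf i}\mathbb E[T_{\mathbf i}\,\partial_{\mathbf i}f]-D^{-(m+1)/2}\sum_{\iota,\mathbf i}\mathbb E[T'_{\iota\mathbf i}\,\partial_\iota\partial_{\mathbf i}f], \tag{A.6}$$

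where

$$T_{\mathbf i}=(Zw)^\top A_{\mathbf i}Zz_{\mathbf i}-(w^\top z_{\mathbf i})\operatorname{tr}A_{\mathbf i},\qquad T'_{\iota\mathbf i}=(Z\Theta_\iota w)^\top A_\iota A_{\mathbf i}Zz_{\mathbf i}.$$

**Size of the coefficients.** For a fixed matrix $A$ and fixed vectors $u,u'$, the form $(Zu)^\top AZu'$ has mean $(u^\top u')\operatorname{tr}A$. Its variance is

$$\|u\|^2\|u'\|^2\|A\|_F^2+(u^\top u')^2\operatorname{tr}(A^2)\le2\|u\|^2\|u'\|^2\|A\|_F^2 .$$

Bessel's inequality gives $\sum_t(\operatorname{tr}A_tA_{\mathbf i})^2\le\|A_{\mathbf i}\|_F^2$. Together with Lemma A.2, these facts yield

$$\mathbb E\sum T_{\mathbf i}^2\le CP_m,\qquad \mathbb E\sum (T'_{\iota\mathbf i})^2\le C(P_{m+1}+P_m)\le2CDP_m. \tag{A.7}$$

**Gaussian smoothing.** The coefficients $T,T'$ depend only on $Z$. Conditionally on $Z$, Parseval's identity for the Hermite expansion in $g$ reads

$$\sum_{j\ge0}\frac{\|\mathbb E_g\nabla_y^jf\|_F^2}{j!}=\mathbb E_gf^2\le1 .$$

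Thus $\|\mathbb E_g\nabla_y^jf\|_F\le\sqrt{j!}$. Applying Cauchy–Schwarz in Eq. A.6 and then Eq. A.7 gives $|\Delta|\le C\sqrt{P_m/D^m}$. □

### A.4 PROOF OF THE LOWER BOUNDS IN THEOREM 1

Set $m=h$ and $e=\delta$ for narrow tasks. Set $m=2h+1$ and $e=\delta/2$ for broad tasks. We take $d=D$ and condition on the sketch and any other randomness of the rule. We also give the rule all gradients and, for narrow tasks, the matrix $V$.

**The measurements.** For a gradient sketch and narrow tasks, let the $A_t$ be an orthonormal basis of the symmetric matrices supported on the row space of $S$. Then $P_m\le k^{m+1}$.

In the other three cases $m$ is odd. Let the $A_t$ be an orthonormal basis of the span of all symmetrized functionals. Then $N\le2k^2$, and Lemma A.2 gives $P_m\le(2k^2)^{(m+1)/2}$.

In every case $(m+1)\varepsilon>1$. Therefore, uniformly over sketches,

$$P_m/D^m=O\big(D^{1-(m+1)\varepsilon}\big)\to0. \tag{A.8}$$

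**Two types of examples.** Fix a small $\eta>0$. Let $\delta'$ be the value of Eq. 4 with $\kappa$ replaced by $\kappa'=\kappa-7\eta$. Let $\lambda_0,\dots,\lambda_h\in[1,\kappa']$ be the corresponding alternation points, and put $\Lambda=\operatorname{diag}(\lambda_j)$.

The divided-difference weights $1/\prod_{r\ne j}(\lambda_j-\lambda_r)$ alternate in sign and annihilate polynomials of degree below $h$. After normalization they give numbers $\sigma_j$ with

$$\sum_j|\sigma_j|=1,\qquad \sum_j\sigma_j\lambda_j^r=0\quad(0\le r<h),\qquad \sum_j\sigma_j/\lambda_j=\delta'. \tag{A.9}$$

Let $L=2(h+1)$ and $\Theta_1=(\Lambda-I)\oplus(\Lambda-I)$. We define $\Theta_2$ and $Q_\tau=(\mathsf s_\tau,\mathsf v_\tau)$ for types $\tau\in\{0,1\}$.

*Narrow tasks.* Put $\vartheta=\delta'/\sum_j(|\sigma_j|/\lambda_j)\in(0,1]$, and define unit vectors by

$$s_j^\pm=(|\sigma_j|\pm\vartheta\sigma_j)^{1/2},\qquad v_j^\pm=\pm\operatorname{sgn}(\sigma_j)\,s_j^\pm .$$

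Then $(v_j^\pm)^2=(s_j^\pm)^2$ and $s_j^\pm v_j^\pm=\vartheta|\sigma_j|\pm\sigma_j$. Take

$$\Theta_2=0,\qquad Q_1=(s^+\oplus0,\ v^+\oplus0),\qquad Q_0=(0\oplus s^-,\ 0\oplus v^-).$$

Equation A.9 gives Eq. A.3 with $m=h$. It also gives $(v^\pm)^\top\Lambda^{-1}s^\pm=\delta'\pm\delta'$.

*Broad tasks.* Define unit vectors by $s_j^*=|\sigma_j|^{1/2}$ and $v_j^*=\operatorname{sgn}(\sigma_j)s_j^*$. Take

$$\Theta_2=v^*v^{*\top}\oplus0,\qquad Q_1=(s^*\oplus0,\ 0),\qquad Q_0=(0\oplus s^*,\ 0).$$

Words without $\Theta_2$ have the same value for both types. Consider a word of length at most $2h$ that contains $\Theta_2$. At one of its ends, at most $h-1$ factors $\Theta_1$ precede the nearest $\Theta_2$. Since $v^{*\top}(\Lambda-I)^rs^*=0$ for $r<h$, the word has value zero for both types. Cross terms vanish because the blocks are separate, so Eq. A.3 holds with $m=2h+1$. Also $v^{*\top}\Lambda^{-1}s^*=\delta'$.

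In both cases, as $\eta\to0$,

$$\mathsf s_\tau^\top(I+\Theta_1)^{-1}(\Theta_2+\mathsf v_\tau\mathsf v_\tau^\top)(I+\Theta_1)^{-1}\mathsf s_\tau\to4e^2\tau. \tag{A.10}$$

**The random problem.** Fix a multiple $T$ of four and types $\tau_1,\dots,\tau_T$. Let $u_0\in\mathbb R^D$ and $U_1,\dots,U_T\in\mathbb R^{D\times L}$ have independent $N(0,1/D)$ entries. Let $\Xi_1,\Xi_2$ be independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. Put $Y_\nu=3I+\Xi_\nu/\sqrt D$, except that $Y_2=0$ for narrow tasks. Define

$$H=I+\sum_{j=1}^TU_j\Theta_1U_j^\top+\eta Y_1,$$

$$V=\frac1{1+7\eta}\Big[u_0u_0^\top+\sum_{j=1}^TU_j(\Theta_2+\mathsf v_{\tau_j}\mathsf v_{\tau_j}^\top)U_j^\top+\eta Y_2\Big].$$

Fix $\beta\in[0,1/2]$. A fraction $\beta$ of the examples, called anchors, have gradients $\pm u_0/(1+\eta)$. The rest form $T$ equal groups, and group $j$ has gradients $\pm U_j\mathsf s_{\tau_j}/(1+\eta)$. Round all sizes down to even integers and use both signs equally often. The remaining $O(T)$ examples have gradient zero.

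With probability tending to one, $\|\Xi_\nu\|\le3\sqrt D$, so $0\preceq Y_\nu\preceq6I$. Also $(u_0,U_1,\dots,U_T)$ is within $o(1)$ of an isometry in operator norm, because its number of columns is fixed. Call the intersection of these events $\mathcal G$. On $\mathcal G$, Eq. 1 holds for large $D$; for narrow tasks this uses $\operatorname{rank}V\le T+1$. The associated quadratic problem is regular for large $B$ by Lemma A.1.

Define ideal scores $a_i^\circ$ to be $1$ on anchors, $4e^2\tau_j$ on group $j$, and $0$ on the remaining examples. Let $J^\circ(p)=\overline{a^\circ/p}$. Scores are Lipschitz in $(H,V,s_i)$ on the class in Eq. 1, with a dimension-free constant. Equation A.10 and $p\ge c$ therefore give, on $\mathcal G$,

$$\sup_p|J(p)-J^\circ(p)|\le\psi(\eta)+o(1), \tag{A.11}$$

where $\psi(\eta)\to0$ as $\eta\to0$.

**The rule cannot learn the types.** Change one type $\tau_j$, and condition on $u_0$ and the other blocks $U_{j'}$. The rule's input is then a fixed function of the pair $(ZQ_{\tau_j},y)$ in Proposition 4, applied with $Z=\sqrt D\,U_j$ and the matrices $2\Theta_\nu/\eta$. By Eq. A.8, the law of the input changes by $o(1)$ in total variation. After at most $T$ changes, the same holds between any two type vectors.

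Now draw the type vector uniformly among those with $T/4$ ones. The joint law of the types and the output $\hat p$ is within $o(1)$ of a product law. Each group has mean ideal score $e^2$. For every fixed feasible $p$, Cauchy–Schwarz gives

$$\mathbb E_\tau J^\circ(p)\ge\Big(\overline{\sqrt{\mathbb E_\tau a^\circ}}\Big)^2=\mu^2-o(1),\qquad \mu:=\beta+(1-\beta)e .$$

Since $0\le J^\circ\le1/c$, it follows that

$$\mathbb EJ^\circ(\hat p)\ge\mu^2-o(1). \tag{A.12}$$

**Designs that know the types.** We give two comparison designs. Both assign $p_i=c$ to the zero-gradient examples. Both have bounded $p_i$, so they satisfy $\pi_i\le1$ once $B/n$ is small.

*Arbitrary floor.* As $\beta$ runs from $0$ to $1/2$, the ratio $p_*=e/\mu$ runs from $1$ to $2e/(1+e)$. Choose $\beta$ so that $p_*=2\max\{c,e\}$. Assign $1/\mu$ to anchors, $c$ to type zero, and $4p_*-3c$ to type one. This design is feasible, and its ideal cost is at most

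$$\beta\mu+\frac{(1-\beta)e^2}{4p_*-3c}.$$

We have $\mu^2=\beta\mu+(1-\beta)e^2/p_*$ and $4p_*-3c\ge5p_*/2$. Hence

$$\mu^2-\min J^\circ\ge\frac{3(1-\beta)e^2}{5p_*}\ge\frac{3e^2}{20\max\{c,e\}}. \tag{A.13}$$

*Small floor.* Suppose $c\le\delta^2/12$, so that $c\le e^2/3$. Take $\beta=1/2$. The average of $\sqrt{a_i^\circ}$ is then at most $\chi=1/2+e/4\le5/8$. The design $p_i=c+(1-c)\sqrt{a_i^\circ}/\chi$ is feasible and has ideal cost at most $\chi^2/(1-c)$. Since $c/(1-c)\le4e^2/11$,

$$\mu^2-\min J^\circ\ge\frac e4+\frac{3e^2}{16}-\frac{25}{64}\cdot\frac{4e^2}{11}\ge\frac e4. \tag{A.14}$$

**Conclusion.** The worst-case excess risk of the rule is at least its expected excess risk on $\mathcal G$. The complement of $\mathcal G$ changes expectations of $J^\circ$ by $o(1)$. Combine Eqs. A.1 and A.11–A.14, take the limit, and then let $\eta\to0$. This gives

$$\liminf\mathcal X\ge\frac{3e^2}{40\max\{c,e\}}\ge\frac1{60}\min\{\delta,\delta^2/c\}.$$

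When $c\le\delta^2/12$, it also gives $\liminf\mathcal X\ge e/8$. □

### A.5 PROOFS OF COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1.* The quantity $\mathcal X$ is nonincreasing in $k$. Suppose $\liminf\log k/\log D\ge1$. Then the upper bound in Eq. 6 applies for arbitrarily small $\varepsilon$, and $\delta_h\to0$ as $\varepsilon\to0$. Otherwise $k\le D^{1-\varepsilon}$ along a subsequence, for some $\varepsilon<1/2$ with $1/\varepsilon$ not an integer. The positive lower bound in Eq. 6 applies along that subsequence. □

*Proof of Proposition 1.* Let $(o_1,o_2)$ be a uniformly random orthonormal pair in $\mathbb R^D$. Consider the quadratic problem with

$$H=\kappa I-(\kappa-1)o_1o_1^\top,\qquad V=vv^\top,\qquad v=(o_1+o_2)/\sqrt2 .$$

Its gradients are $\pm s$ and $\pm s'$ in equal proportions, where

$$s=\frac{o_1-o_2}{\sqrt2},\qquad s'=\frac{o_1-\kappa o_2}{\sqrt{1+\kappa^2}} .$$

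The exact scores are $\delta_1^2$ for $s$ and $0$ for $s'$. In contrast, $v^\top s=0$ and $v^\top s'$ is a nonzero constant.

Let $\Pi$ be the projection onto the row space of $S$. Because $k\to\infty$, the matrix $\big((D/k)\,o_r^\top\Pi o_{r'}\big)_{r,r'}$ tends to $I_2$ in probability. In particular, $\|\Pi o_1\|^2\to0$. Moreover,

$$So_1o_1^\top S^\top\preceq\|\Pi o_1\|^2SS^\top .$$

For either choice of $\hat H$, the condition number of $\hat H+\zeta I$ therefore tends to one, uniformly in $\zeta\ge0$. Hence the matrix $M$ in Eq. 8 is a positive multiple of $\Pi(I+o_p(1))\Pi$, with the error measured in operator norm. It follows that $(v^\top Ms)^2/(v^\top Ms')^2\to0$ in probability, uniformly in $\zeta$.

With probability tending to one, the design thus assigns $p_i=c$ to the examples $\pm s$ and $p_i=2-c$ to the others. Its cost is $J=\delta_1^2/(2c)$, whereas uniform sampling has $J=\delta_1^2/2$. Lemma A.1, Eq. 2 and $B/n\to0$ give the stated ratio. By averaging, some deterministic pair $(o_1,o_2)$ achieves at least the same probability. □
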